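# THE PRICE OF AN ADJUSTABLE BLOCK

Claude

*Autonomous unpublished manuscript*

## Tight Error Bounds for Trimmed-Mean HgO on Noiseless Strongly Convex Problems

### ABSTRACT

The HgO algorithm lets each device compute as long a prefix of a randomly permuted gradient as it can afford. The server updates the coordinates reported by a quorum of $v$ devices. We determine its worst-case statistical error with Trimmed Mean, up to universal constants, for every hardware profile. We assume smooth local losses of equal weight, a $\mu$-strongly convex average, exact local derivatives and a small learning rate. All $n$ devices are contacted, $f$ of them are Byzantine, and $3f\le v\le n-f$. The error is then of order

$$\Big(u^2+(\rho-2)_+\frac{f^2}{v^2}\Big)\frac{\|\delta\|^2}{\mu}.$$

Here $\delta$ bounds the data heterogeneity coordinate by coordinate, $u$ is the share of entries that correct devices do not supply, and $\rho$ is the ratio between the block sizes of the $(v-f)$-th and the $v$-th fastest correct devices. The factor $\rho$ comes from an attack in which Byzantine devices choose where their messages end. At any fixed condition number above 1, this attack still gains a factor $\rho^{1-o(1)}$. On two-speed networks with $2f$ fast correct devices and $v=3f$, it works against every robust coordinate-wise aggregation rule. In particular, upgrading two correct devices can increase the error by an unbounded factor.

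## 1 Introduction

Learning on personal devices involves machines that differ in speed, in data and in trustworthiness. The HgO algorithm [1] addresses the three differences together. In each iteration, the server draws a random order of the $d$ coordinates. Every worker computes partial derivatives in that order until its time runs out. The server then robustly aggregates the longest prefix on which it has $v$ reports.

For strongly convex losses and exact local derivatives, Theorem 1 of [1] bounds the limiting excess loss by

$$\frac db\cdot\frac{\Delta A}{2\mu},$$

where $b$ is the smallest block, $\Delta$ is the robustness coefficient of the aggregation rule, and $A\le\|\delta\|^2$ measures data heterogeneity. The factor $d/b$ looks like an artifact. A small random block slows the descent and the accumulation of errors equally, so the two effects should cancel.

They need not cancel. The order of the coordinates is random, but Byzantine workers see it before they decide where to stop. They can therefore hold some coordinates almost still while the others move. As in a ratchet, many small aggregation errors then add up to a large displacement.

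**Summary of Key Contributions:** In the model of Section 2, we prove the following.

1. With Trimmed Mean and a small learning rate, the factor $\Delta d/b$ can be replaced by a constant times $\Psi=u^2+(\rho-2)_+(f/v)^2$. For every hardware profile, a quadratic example shows that no further improvement is possible (Theorems 1 and 2).
2. Good conditioning helps very little. At any fixed condition number $\kappa>1$, the lower bound loses at most a factor $e^{O(\sqrt{\ln\rho})}$ and a constant. When the blocks are short relative to $d$, it loses only a constant (Theorem 3).
3. On a two-speed network with quorum $3f$, the factor $d/b$ of [1] is attained for every $\Delta$-robust coordinate-wise rule, up to a constant depending on $\Delta$ (Theorem 4).

These lower bounds concern HgO. They are not lower bounds for all distributed algorithms.

Section 2 fixes the model and Section 3 describes the attack. Section 4 states the theorems, and Section 5 applies them to a small example. Sections 6 and 7 cover earlier work and open questions. Complete proofs of the theorems are in the appendix.

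## 2 Preliminaries

### 2.1 Model setting

There are $n$ workers, of which $f\ge1$ are Byzantine. The correct workers $1,\dots,n-f$ have local losses $\mathcal L_i:\mathbb R^d\to\mathbb R$. The objective is $\mathcal L=\frac1{n-f}\sum_i\mathcal L_i$, with minimum $\mathcal L^*$ attained at $w^*$. The server contacts every worker in every iteration, and its quorum satisfies $3f\le v\le n-f$.

Starting from a fixed $w_1$, iteration $k$ of HgO runs as follows.

- The server broadcasts $w_k$ and a fresh uniform permutation of $[d]$.
- Correct worker $i$ returns the exact values $\partial_j\mathcal L_i(w_k)$ for the first $b_i$ coordinates $j$ of the permutation.
- The Byzantine workers know the losses and see the broadcast. They return prefixes of any lengths, with any values.
- The block $\mathcal B_k$ consists of the coordinates with at least $v$ reports. For each $j\in\mathcal B_k$, the server aggregates all reports on $j$ and subtracts $\gamma_k$ times the result from coordinate $j$ of $w_k$.

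### 2.2 Computational heterogeneity

A *hardware profile* is a list of integers $d\ge b_1\ge\dots\ge b_{n-f}\ge1$. Let $h_t=|\{i:b_i\ge t\}|$ be the number of correct reports at position $t$. Define

$$b_-=b_v,\qquad b_+=b_{v-f},\qquad \rho=\frac{b_+}{b_-},\qquad u=\frac1{b_+}\sum_{t=1}^{b_+}\Big(1-\frac{h_t}n\Big),$$

$$\Psi=u^2+(\rho-2)_+\Big(\frac fv\Big)^2.$$

We have $h_t\ge v$ for $t\le b_-$, then $v-f\le h_t<v$ for $b_-<t\le b_+$, and $h_t<v-f$ afterwards. The block length therefore lies in $[b_-,b_+]$. The Byzantine workers can impose any length in this range by all using it.

For $2f\le h\le n-f$ we have

$$f/h\le 2(1-h/n).\tag{1}$$

Indeed, if $h\ge n/2$ then $f/h\le2f/n\le2(1-h/n)$. Otherwise $f/h\le1/2\le1-h/n$.

Clearly $u\ge f/n$. If $\rho\ge2$, at least half of the positions $t\le b_+$ have $h_t<v$, so

$$f/v\le2(1-v/n)\le4u\qquad(\rho\ge2).\tag{2}$$

### 2.3 Robust aggregation

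*Trimmed Mean* discards the $f$ smallest and the $f$ largest reports and averages the rest. We also consider general rules.

**Definition 1.** *Let $\Delta\ge1$. A rule* AR *is $\Delta$-robust if, for all $r\ge v$, all $x\in\mathbb R^r$ and all $I\subseteq[r]$ with $|I|=r-f$,*

$$(\mathrm{AR}(x)-\bar x_I)^2\le\frac\Delta{|I|}\sum_{i\in I}(x_i-\bar x_I)^2,\qquad\text{where }\bar x_I=\frac1{|I|}\sum_{i\in I}x_i.$$

This is the scalar form of the criterion in [3]. It is also what Definition 1 of [1] requires when the correct reports are deterministic and average to the true derivative. The median is 4-robust, since at least $r/2-f\ge|I|/4$ of the values indexed by $I$ are as far from $\bar x_I$ as the median is.

### 2.4 Assumptions

**Assumption 1** (Smoothness). *Each $\nabla\mathcal L_i$ is $L$-Lipschitz.*

**Assumption 2** (Strong convexity). *$\mathcal L$ is $\mu$-strongly convex.*

**Assumption 3** (Bounded bias). *There is a nonzero $\delta\in\mathbb R_{\ge0}^d$ with $|\partial_j\mathcal L_i(w)-\partial_j\mathcal L(w)|\le\delta_j$ for all $i,j,w$.*

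An *instance* is a family of losses satisfying these assumptions, and its condition number is $L/\mu$. Unlike [1], our upper bound uses smoothness of the local losses. Our examples also satisfy all four assumptions of [1], with zero sampling variance: give each worker copies of a single data point.

A deterministic sequence of learning rates is *admissible* if $0<\gamma_k\le1/L$ and $\sum_k\gamma_k=\infty$. We write $\eta=L\sup_k\gamma_k$ and study the normalized error

$$\mathcal E_k=\frac{\mu\,\mathbb E[\mathcal L(w_k)-\mathcal L^*]}{\|\delta\|^2}.$$

## 3 The Truncation Attack, and its Mean Dynamics

Let $H$ be positive definite, with extreme eigenvalues $\mu$ and $L$. Put $\mathcal L(w)=\frac12w^\top Hw$ and

$$\mathcal L_i(w)=\begin{cases}\mathcal L(w)+\langle\delta,w\rangle,&i\le f,\\ \mathcal L(w)-\langle\delta,w\rangle,&f<i\le2f,\\ \mathcal L(w),&i>2f.\end{cases}\tag{3}$$

We treat two settings at once.

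- **(T)** The rule is Trimmed Mean and the profile is arbitrary. Set $a=f/v$ and $\Lambda=1$.
- **(R)** The rule is $\Delta$-robust and $v=3f$. The first $2f$ correct workers have block size $b_+$, and the others have block size $b_-$. Set $a=1$ and $\Lambda=\sqrt\Delta$.

Let $\varepsilon=a\delta$. The attack takes a set $J$ of coordinates to *freeze* and a vector of signs.

> **Algorithm 1** TRUNCATE$(J,\sigma)$, run jointly by the Byzantine workers
>
> **Input:** $J\subseteq[d]$ and $\sigma\in\{-1,0,1\}^d$
>
> 1. Replace the zero entries of $\sigma$ by fresh fair signs.
> 2. Let $\tau$ be the first position that holds a coordinate of $J$. Use the length $\max\{b_-,\min\{b_+,\tau-1\}\}$.
> 3. For a coordinate $j$ at a position $t\le b_-$, send $\partial_j\mathcal L(w_k)$.
> 4. At a position $t>b_-$, send $\partial_j\mathcal L(w_k)-\sigma_j\delta_j(h_t-f)/v$ in (T), and $\partial_j\mathcal L(w_k)-\sigma_j\delta_j$ in (R).

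Every value sent lies within the range of the correct reports. We call $\theta_k=\gamma_kb_+/d$ the *duration* of iteration $k$, and write $\circ$ for the entrywise product.

**Proposition 1** (Mean dynamics). *Run Algorithm 1 with a deterministic sequence $(J_k,\sigma_k)$. Every aggregate on coordinate $j$ is within $\Lambda\varepsilon_j$ of $\partial_j\mathcal L(w_k)$, and the means $m_k=\mathbb Ew_k$ satisfy*

$$m_{k+1}=m_k-\theta_kP_k(Hm_k-\sigma_k\circ\varepsilon)+\theta_k\zeta_k,\qquad|\zeta_{k,j}|\le2\Lambda\varepsilon_j/\rho.\tag{4}$$

*The matrix $P_k$ is diagonal. Its entries equal $1/\rho$ on $J_k$. Outside $J_k$ they have a common value $p\le1$ that depends only on $|J_k|$, and*

$$p\ge\max\Big\{\frac1{|J_k|+1},\ 1-\frac{|J_k|b_+}{2d}\Big\}.$$

*Proof.* The $2f$ biased workers report on the whole block, because $2f\le v-f$.

In (T), their values are the ones trimmed. There remain $h_t-2f$ exact values and $f$ Byzantine ones. The aggregate is thus exact for $t\le b_-$, and equals $\partial_j\mathcal L-\sigma_j\varepsilon_j$ for $t>b_-$.

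In (R), at a position $t>b_-$, $2f$ of the $3f$ reports equal $\partial_j\mathcal L-\sigma_j\varepsilon_j$. Definition 1 forces this output. At a position $t\le b_-$ all workers report, and Definition 1 applied to the correct ones bounds the error by $\sqrt\Delta\,\delta_j$.

Define $P_k$ by $\Pr[j\in\mathcal B_k]=(b_+/d)(P_k)_{jj}$. The block is independent of $w_k$ and of the random signs. The aggregate differs from $\partial_j\mathcal L-\sigma_j\varepsilon_j$ only when $j$ is among the first $b_-$ positions, and then by at most $2\Lambda\varepsilon_j$. Taking expectations gives (4).

A coordinate of $J_k$ is in the block exactly when it is among the first $b_-$ positions. A coordinate $j\notin J_k$ is in the block whenever it is among the first $b_+$ positions and precedes all of $J_k$. By symmetry, this event has probability $1/(|J_k|+1)$ times the probability that $J_k\cup\{j\}$ meets the first $b_+$ positions. This gives the first bound on $p$. If $j$ is at position $t$, some element of $J_k$ precedes it with probability at most $|J_k|(t-1)/(d-1)$. Averaging over $t\le b_+$ gives the second bound. □

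## 4 Theoretical Guarantees

### 4.1 Error analysis

**Theorem 1** (Upper bound). *There is a universal constant $C$ such that, for every profile, instance, admissible sequence of learning rates and Byzantine strategy, HgO with Trimmed Mean satisfies*

$$\limsup_{k\to\infty}\mathcal E_k\le C(\Psi+\eta u).$$

*If $\eta\le f/n$, the right-hand side is at most $2C\Psi$.*

*Proof.* (Sketch) When $\rho\ge2$, we measure progress with the average loss of the $v$ fastest correct workers. Beyond position $b_-$, the aggregate is within $O(f/v)\delta_j$ of the derivative of that loss. Only this small error is multiplied by $\rho$. See Appendix B.1. □

We say that an instance *forces error $X$* if, for every admissible sequence of learning rates, some Byzantine strategy ensures $\liminf_k\mathcal E_k\ge X$ from every initial point.

**Theorem 2** (Matching lower bound). *There is a universal constant $c>0$ such that, for every profile, some quadratic instance with condition number $O(\rho)$ forces error $c\Psi$ on HgO with Trimmed Mean.*

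*Proof.* (Sketch) The term $u^2$ arises when the fast workers share a bias. For the other term, a stiff penalty ties the difference of two coordinates to a small multiple of a third. The attack pushes the third coordinate back and forth and freezes the first two in turn. Each stroke raises their sum by about $\rho^{-1/2}$, and a fraction of about $1/\rho$ of the sum leaks away. The sum therefore grows to order $\sqrt\rho$. See Appendices B.2 and B.3. □

The stiff penalty is not essential.

**Theorem 3** (Well-conditioned losses). *For every $\kappa>1$ there are $c,C>0$ with the following properties, for HgO with Trimmed Mean.*

*(a) For every profile, some quadratic instance with condition number at most $\kappa$ forces error $c\,e^{-C\sqrt{\ln\rho}}\,\Psi$.*

*(b) If $b_+^2\le d\,b_-$, some such instance forces error $c\Psi$.*

*Proof.* (Sketch) We arrange coordinates in layers of width $D$, weakly coupled by a Hadamard matrix. A suitable sign pattern in one layer concentrates its whole effect on one coordinate of the next layer. That coordinate is released, moved and frozen again. After $D$ repetitions, the next layer holds any desired sign pattern, with an amplitude larger by a factor of order $\sqrt D$. Two layers give (b). When blocks are long, freezing many coordinates slows the attack, and we use about $\sqrt{\ln\rho}$ narrow layers. See Appendices B.4 and B.5. □

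**Theorem 4** (Arbitrary robust rules). *In setting (R), for all sufficiently large $\rho$, Theorems 2 and 3 hold for every $\Delta$-robust rule, with $\rho$ in place of $\Psi$. The threshold on $\rho$ and the constants, including the one in the condition number $O(\rho)$, depend only on $\Delta$ and, for Theorem 3, on $\kappa$.*

Taking $b_+=d$ shows that the factor $d/b$ in Theorem 1 of [1] cannot be replaced by any $o(d/b)$.

**About the learning rate.** The authors of [1] ask how the learning rate affects the statistical error. In our model, lowering $\eta$ below $f/n$ gains at most a constant in the worst case. The lower bounds also cover rates that decay to zero, as long as their sum diverges.

### 4.2 Discussing the trade-offs

#### 4.2.1 Hardware profile vs accuracy

Theorems 1 and 2 say which profiles guarantee a given normalized error with Trimmed Mean. Up to constants, both $u^2$ and $(\rho-2)_+(f/v)^2$ must be below the target. The first condition says that most workers must cover most of the block. The second says that the profile must not drop sharply between ranks $v-f$ and $v$.

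#### 4.2.2 Block length vs Byzantine influence

Suppose that the server knows a number $\bar b\le b_-$ and ignores all positions beyond it. This is HgO on the profile $\min\{b_i,\bar b\}$, for which $\rho=1$. By Theorem 1, the normalized error is then $O(1)$. The amplification is thus the price of letting the replies determine the block length.

## 5 Evaluation

We evaluate the bounds on one example, without simulations. Let $f=1$, $v=3$, $n\ge4$ and $\eta\le1/n$, and use Trimmed Mean. Weak devices compute $b\le d/3$ coordinates, and powerful devices compute all $d$. Theorems 1 and 2 give the following.

| Powerful correct devices | $\rho$ | $u$ | Worst-case limiting $\mathcal E_k$ |
|---|---|---|---|
| 0 or 1 | $1$ | $1/n$ | $\Theta(1/n^2)$ |
| 2 | $d/b$ | $\Theta(1)$ | $\Theta(d/b)$ |
| 3 | $1$ | $\Theta(1)$ | $\Theta(1)$ |
| all | $1$ | $1/n$ | $\Theta(1/n^2)$ |

Section 4.2.2 of [1] concludes that better hardware gives better convergence properties. For the worst-case statistical error, the table shows that this monotonicity fails, already with one Byzantine worker.

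## 6 Related Work

For Byzantine-robust learning from full gradients, matching bounds on the error caused by heterogeneous data are given in [11, 3, 4, 14, 13]. Those error floors do not involve block sizes. The work [8] handles unequal speeds by weighting full gradients. We borrow the view of robust aggregation as an inexact gradient oracle, which is developed in [9]. Our estimate for Trimmed Mean is a standard order-statistics argument (compare [17]). Hiding Byzantine values among the correct ones is the idea behind [5]. The term $u^2$ is a form of the objective inconsistency described in [16].

On the optimization side, [15] analyzes inexact coordinate descent with a fixed sampling distribution. Adversarial schedules can make coordinate methods diverge or stall when reads are stale [6, 7], whereas HgO has no stale reads. The closest work in mechanism concerns projections applied in an arbitrary order. Their orbits are bounded [2, 12], and their paths have finite length for linear subspaces in finite dimension [10]. Appendix B.4 of [18] bounds the region reachable by perturbed projections. In those settings the order is unrestricted. Our adversary can only cut a random permutation, and every coordinate keeps being updated with probability at least $b_-/d$.

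To our knowledge, the truncation attack, the resulting term $\rho(f/v)^2$ and the matching upper bound are new.

## 7 Conclusion

With exact local derivatives, full participation and a small learning rate, the worst-case error of HgO with Trimmed Mean on smooth strongly convex problems is $\Theta(\Psi)\|\delta\|^2/\mu$. The factor $d/b$ of [1] can be removed on some profiles and is attained on others.

We have not optimized the constants, and the thresholds on $\rho$ in our constructions are large. The upper bound does not cover mini-batch noise or sampled workers. We also do not know whether the factor $e^{-C\sqrt{\ln\rho}}$ in Theorem 3(a) can be removed.

## References

[1] Anonymous. Democratizing machine learning: Resilient distributed learning with heterogeneous participants. Manuscript, October 2021.

[2] R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 103:134–138, 1984.

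[3] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In *AISTATS*, 2023.

[4] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In *NeurIPS*, 2023.

[5] G. Baruch, M. Baruch, and Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. In *NeurIPS*, 2019.

[6] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 2:199–222, 1969.

[7] Y. K. Cheung, R. Cole, and Y. Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. arXiv:1811.05087.

[8] T. Dahan and K. Y. Levy. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. In *NeurIPS*, 2024.

[9] R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.

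[10] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

[11] S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. In *ICLR*, 2022.

[12] R. Meshulam. On products of projections. *Discrete Math.*, 154:307–310, 1996.

[13] B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.

[14] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.

[15] R. Tappenden, P. Richtárik, and J. Gondzio. Inexact coordinate descent: Complexity and preconditioning. arXiv:1304.5530.

[16] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

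[17] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. In *ICML*, 2018.

[18] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

## A Preliminaries

We write $\|x\|_H^2=x^\top Hx$. The vector $[x]_S$ agrees with $x$ on $S$ and is zero elsewhere.

**Fact 1.** *Suppose that $x_{k+1}\le(1-c_k)x_k+c_kX_k$ with $c_k\in[0,1]$. Over any stretch on which $X_k\le X$, the quantity $(x_k-X)_+$ is multiplied by at most $\exp(-\sum c_k)$. If $\sum_kc_k=\infty$, then $\limsup x_k\le\limsup X_k$.*

This follows by subtracting $X$ and iterating. When $x_{k+1}=(1-c_k)x_k+c_kX_k$, we say that $x_k$ *relaxes toward* $X_k$ with weight $c_k$. Fact 1 then applies to $\pm x_k$ and to norms.

A *phase of length $G$* is a run of consecutive iterations that ends as soon as their durations sum to at least $G$. All our examples have $L\ge1$. Hence $\theta_k\le1$, and a phase has total duration in $[G,G+1]$.

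**Lemma 1.** *Let $\mathcal L^{(h)}=\frac1h\sum_{i\le h}\mathcal L_i$. For $h\le h'\le n-f$,*

$$|\partial_j\mathcal L^{(h)}-\partial_j\mathcal L^{(h')}|\le2(1-h/h')\delta_j.$$

*If $j\in\mathcal B_k$ is at position $t$, its Trimmed Mean is within $4f\delta_j/h_t$ of $\partial_j\mathcal L^{(h_t)}(w_k)$.*

*Proof.* The correct values lie in an interval of length $2\delta_j$. Deleting a fraction $s<1$ of them therefore moves their mean by at most $2s\delta_j$. This proves the first claim.

Suppose that there are $f'\le f$ Byzantine reports. For each retained rank $i\in[f+1,h_t+f'-f]$, the $i$-th smallest report lies between the $(i-f')$-th and the $i$-th smallest correct reports. Trimmed Mean thus lies between two means of correct reports, each of which omits $2f-f'\le2f$ of them. □

**Lemma 2.** *Let $\Phi$ have an $L$-Lipschitz gradient, and put $g=\nabla\Phi(w_k)$. Write the aggregate on $j\in\mathcal B_k$ as $g_j+e_j$. Then*

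$$\Phi(w_{k+1})-\Phi(w_k)\le\gamma_k\sum_{j\in\mathcal B_k}\Big(-\frac{g_j^2}2+|g_je_j|+\frac\eta2e_j^2\Big)\le\gamma_k\sum_{j\in\mathcal B_k}\Big(-\frac{g_j^2}4+\frac32e_j^2\Big).$$

*Proof.* Let $\eta_k=L\gamma_k\le\eta\le1$. By smoothness, the increment is at most $\gamma_k$ times the sum over $\mathcal B_k$ of

$$-g_j(g_j+e_j)+\tfrac{\eta_k}2(g_j+e_j)^2=-(1-\tfrac{\eta_k}2)g_j^2-(1-\eta_k)g_je_j+\tfrac{\eta_k}2e_j^2.$$

This gives the first inequality. The second uses $|g_je_j|\le g_j^2/4+e_j^2$. □

We always apply Lemma 2 in the same way. We keep the negative terms only at positions $t\le b_-$. We replace the positive terms by upper bounds that do not depend on the Byzantine messages, and sum those over all $t\le b_+$. Only then do we take the expectation $\mathbb E_k$ over the permutation. This is valid even though the block length depends on the permutation.

## B Proof of theoretical results

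### B.1 Proof of Theorem 1

Subtract constants so that $\mathcal L_i(w^*)=0$ for all $i$. Strong convexity gives $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ and $\mathcal L(w)\ge\frac\mu2\|w-w^*\|^2$.

**A) The case $\rho<2$.** Take $\Phi=\mathcal L=\mathcal L^{(n-f)}$. By Lemma 1 and (1), the error at position $t$ satisfies $|e_j|\le10(1-h_t/n)\delta_j$. The first inequality of Lemma 2 and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E_k\mathcal L(w_{k+1})-\mathcal L(w_k)&\le\frac{\gamma_k}d\Big(-\frac{b_-}2\|g\|^2+10b_+u\|g\|\|\delta\|+50\eta b_+u\|\delta\|^2\Big)\\&\le\frac{\gamma_kb_-}d\Big(-\frac14\|g\|^2+(400u^2+100\eta u)\|\delta\|^2\Big).\end{aligned}$$

Now use $\|g\|^2\ge2\mu\mathcal L(w_k)$, take total expectations and apply Fact 1. This yields $\limsup\mathcal E_k\le800u^2+200\eta u$.

**B) The case $\rho\ge2$.** Take $\Phi=\mathcal L^{(v)}$. At positions $t\le b_-$, Lemma 1 and (2) give

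$$|e_j|\le\big(4f/v+2(1-v/n)\big)\delta_j\le20u\delta_j.$$

At positions $b_-<t\le b_+$ we have $2v/3\le v-f\le h_t<v$. There Lemma 1 gives $|e_j|\le(6f/v+2f/v)\delta_j$. By the second inequality of Lemma 2,

$$\mathbb E_k\Phi(w_{k+1})-\Phi(w_k)\le\frac{\gamma_kb_-}d\Big(-\frac14\|g\|^2+\Big(600u^2+96\rho\frac{f^2}{v^2}\Big)\|\delta\|^2\Big).\tag{5}$$

Put $\bar\delta=4u\|\delta\|$. By Lemma 1 and (2), $\|\nabla\Phi-\nabla\mathcal L\|\le\bar\delta$ everywhere. Hence

$$|\Phi(w)-\mathcal L(w)|\le\bar\delta\|w-w^*\|\le\tfrac12\mathcal L(w)+\bar\delta^2/\mu,$$

$$\|\nabla\Phi\|^2\ge\tfrac12\|\nabla\mathcal L\|^2-\bar\delta^2\ge\mu\mathcal L-\bar\delta^2\ge\tfrac23\mu\Phi-\tfrac53\bar\delta^2.$$

Substituting in (5) and applying Fact 1, we get

$$\limsup\mathbb E\Phi(w_k)\le O\big(u^2+\rho f^2/v^2\big)\,\|\delta\|^2/\mu.$$

Finally, $\mathcal L\le2\Phi+2\bar\delta^2/\mu$, and (2) gives $u^2+\rho f^2/v^2\le33\Psi$. The last sentence of the theorem follows from $u\ge f/n$. □

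### B.2 The term $u^2$, and a reduction

Let $\mathcal L=\frac12\|w\|^2$, $\delta=(1,0,\dots,0)$ and $\mathcal L_i=\mathcal L+o_i\langle\delta,w\rangle$. The first $\lfloor(n-f)/2\rfloor$ offsets $o_i$ equal $1$, equally many at the end equal $-1$, and a middle one, if any, equals $0$.

The Byzantine workers always use the length $b_+$ and report with offset $1$. If the first coordinate is at position $t\le b_+$, the offset of its Trimmed Mean is

$$\frac1{h_t-f}\sum_{i\le h_t-f}o_i=\frac{\min\{h_t-f,\ n-h_t\}}{h_t-f}\ge1-\frac{h_t}n.$$

The first coordinate of $\mathbb Ew_k$ therefore relaxes, with weight $\theta_k$, toward a constant that is at most $-u$. By Jensen's inequality, this instance forces error $u^2/2$. Its condition number is 1.

If $\rho\le\rho_0$, then $\Psi\le(1+16\rho_0)u^2$ by (2). So this instance proves Theorems 2 and 3 for bounded $\rho$.

From now on $\rho$ exceeds a threshold that depends only on $\Lambda$ and, in B.4 and B.5, on $\kappa$. We use the instances (3) and Algorithm 1. Jensen's inequality gives

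$$\mathcal E_k\ge a^2\,\frac{\mu\,\mathcal L(m_k)}{\|\varepsilon\|^2}.$$

We shall bound the lower limit of the last fraction from below by $c\rho$ in B.3 and B.4, and by $\rho\,e^{-C\sqrt{\ln\rho}}$ in B.5. In setting (R), this is Theorem 4. In setting (T), the better of that instance and the one above proves Theorems 2 and 3.

We need one preliminary bound. Under the attack, $|e_j|\le\Lambda\varepsilon_j$ for $\Phi=\mathcal L$, so Lemma 2 gives

$$\mathbb E_k\mathcal L(w_{k+1})-\mathcal L(w_k)\le\frac{\gamma_kb_-}d\Big(-\frac\mu2\mathcal L(w_k)+\frac32\rho\Lambda^2\|\varepsilon\|^2\Big).$$

Thus $\limsup\mathbb E\mathcal L(w_k)\le3\rho\Lambda^2\|\varepsilon\|^2/\mu$. Since $\|m_k\|_H^2\le2\,\mathbb E\mathcal L(w_k)$, for all large $k$ we have

$$\|m_k\|_H\le W:=3\Lambda\|\varepsilon\|\sqrt{\rho/\mu}.\tag{6}$$

### B.3 Proof of Theorem 2: three coordinates

Take $\varepsilon=(0,0,1,0,\dots,0)$ and $H=I+K\nu\nu^\top$, where

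$$\nu=(1,-1,-\beta,0,\dots,0),\qquad W=3\Lambda\sqrt\rho,\qquad\beta=\frac1{40W},\qquad K=\frac{20W}\beta.$$

Then $\mu=1$, so this $W$ agrees with (6). Also $L=1+K\|\nu\|^2=O(\Lambda^2\rho)$.

The attack alternates phases of length 6. Odd phases use $J=\{2\}$ and the sign $\sigma=+1$ on the third coordinate. Even phases use $J=\{1\}$ and $\sigma=-1$. By Proposition 1, $p\ge1/2$.

Let $x_k,x_k',z_k$ be the first three coordinates of $m_k$, and let $y_k=K\langle\nu,m_k\rangle$. Then $Hm_k=m_k+y_k\nu$.

**A) The penalty stays controlled.** By (4), $y_k$ relaxes with weight $\theta_kK\langle\nu,P_k\nu\rangle\in[\theta_kK/2,1]$ toward

$$\frac{-\langle\nu,P_km_k\rangle+\langle\nu,\sigma P_k\varepsilon+\zeta_k\rangle}{\langle\nu,P_k\nu\rangle}.$$

For large $k$, (6) bounds this target in absolute value by $2(\sqrt3\,W+2\beta)\le4W$. So eventually $|y_k|\le5W$.

**B) The third coordinate follows the sign.** By (4), $z_k$ relaxes with weight $\theta_kp$ toward $\sigma+\beta y_k+\zeta_{k,3}/p$. Eventually this target is within $1/8+4\Lambda/\rho\le1/4$ of $\sigma$. Hence eventually $|z_k|\le2$. At the end of each late phase, Fact 1 gives

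$$\sigma z_k\ge\tfrac34-\tfrac{11}4e^{-3}\ge\tfrac12.$$

The signs alternate, so $\sigma z_k$ increases by at least 1 over each late phase.

Put $q_k=x_k-x_k'=\beta z_k+y_k/K$. Since $|y_k/K|\le\beta/4$, the quantity $\sigma q_k$ increases by at least $\beta/2$ over each late phase. Moreover, $|q_k|\le9\beta/4$.

**C) The sum grows.** Let $s_k=x_k+x_k'$. The first two entries of $Hm_k$ sum to $s_k$, and the first two entries of $\varepsilon$ and $\zeta_k$ vanish. In an odd phase, (4) therefore gives

$$\frac{x_{k+1}-x_k}p+\rho\,(x'_{k+1}-x'_k)=-\theta_ks_k.$$

In an even phase, $x$ and $x'$ exchange roles. In both cases,

$$s_{k+1}-s_k=\frac{p\rho-1}{p\rho+1}\,\sigma(q_{k+1}-q_k)-\omega\theta_ks_k,\qquad\omega=\frac{2p}{p\rho+1}\in\Big[\frac1\rho,\frac2\rho\Big].\tag{7}$$

For large $\rho$, the first coefficient lies in $[1/2,1]$. By (6), $|s_k|\le\sqrt2\,W$. Within a late phase, $s_k$ thus differs from its initial value by at most $5\beta+14\sqrt2\,W/\rho\le1$.

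Sum (7) over a late phase, of total duration $G\in[6,7]$:

$$s_{\rm end}\ge s_{\rm start}+\frac\beta4-G\omega(s_{\rm start}+1)\ge(1-G\omega)s_{\rm start}+G\omega\Big(\frac{\beta\rho}{56}-1\Big).$$

By Fact 1, $\liminf s_k\ge\beta\rho/56-2=\Omega(\sqrt\rho/\Lambda)$. Since $\mathcal L(m_k)\ge s_k^2/4$ and $\mu=\|\varepsilon\|=1$, we obtain

$$\liminf\frac{\mu\,\mathcal L(m_k)}{\|\varepsilon\|^2}=\Omega(\rho/\Lambda^2).\qquad\square$$

### B.4 Proof of Theorem 3(b): two layers

Set

$$\alpha=\min\Big\{\frac18,\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big\}.$$

For $D$ a power of two, let $U$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$, that is, a normalized Hadamard matrix. Write $U_j$ for its columns.

A *chain* with layers $x_1,\dots,x_\ell\in\mathbb R^D$ has the loss

$$\frac12\sum_{i=1}^\ell\|y_i\|^2,\qquad y_i=x_i-\alpha Ux_{i+1},\qquad x_{\ell+1}=0.$$

We set $\varepsilon_j=1$ on the first layer of each chain, and $\varepsilon_j=0$ elsewhere. Every coordinate outside the chains contributes half its square to $\mathcal L$.

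The singular values of $x\mapsto y$ lie in $[1-\alpha,1+\alpha]$, and the diagonal entries of $H$ on a first layer equal 1. Hence $L/\mu\le\kappa$ and $1/2\le\mu\le1\le L\le2$.

For part (b), use one chain with $\ell=2$ and $\rho/1400<D\le\rho/700$. It fits, since $2D\le\rho\le d$.

The attack cycles through $j=1,\dots,D$. Turn $j$ consists of two phases of length 6. It freezes the second layer except for its coordinate $j$, and uses the signs $\sigma=\sqrt D\,U_j$ on the first layer. The hypothesis $b_+^2\le db_-$ gives $|J|\le\rho\le d/b_+$, so $p\ge1/2$.

Let $y$ and $z$ be the values of $y_1$ and $y_2=x_2$ at $m_k$. Let $P'$ be the restriction of $P_k$ to the second layer. The gradient is $y$ on the first layer and $z-\alpha U^\top y$ on the second. By (4):

- each $z_i$ relaxes toward $\alpha\langle U_i,y\rangle$ with weight $\theta_kP'_{ii}$;
- $y$ relaxes toward $\sigma+\xi$ with weight $\theta_kp$, where $\xi=\big(\zeta+\alpha UP'(z-\alpha U^\top y)\big)/p$ and $\zeta$ is the first layer of $\zeta_k$.

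**A) Bounds at late times.** Let $Y=\limsup\|y\|$, which is finite by (6). Fact 1 gives $\limsup\|z\|_\infty\le\alpha Y$. For every vector $x$,

$$\|P'x\|/p\le(1+2\sqrt D/\rho)\|x\|_\infty\le2\|x\|_\infty.$$

Therefore

$$\limsup\|\xi\|\le4\Lambda\sqrt D/\rho+4\alpha^2Y\le(\sqrt D+Y)/16.$$

By Fact 1 again, $Y\le\sqrt D+(\sqrt D+Y)/16$, so $Y\le\frac{17}{15}\sqrt D$. Eventually, then,

$$\|y\|\le2\sqrt D,\qquad\|z\|_\infty\le2\alpha\sqrt D,\qquad\|\xi\|\le\sqrt D/4.$$

**B) One turn.** Throughout the second phase of a late turn $j$,

$$\|y-\sigma\|\le(\tfrac14+3e^{-3})\sqrt D\le\tfrac12\sqrt D.$$

The target of $z_j$ is then at least $\alpha\sqrt D/2$. At the end of the turn,

$$z_j\ge(\tfrac12-\tfrac52e^{-3})\alpha\sqrt D\ge\alpha\sqrt D/3.$$

This coordinate now stays frozen for a duration of at most $14D$. Meanwhile it moves by at most $14D\cdot4\alpha\sqrt D/\rho\le\alpha\sqrt D/12$.

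At every late iteration, at least $D-1$ coordinates of $z$ are thus at least $\alpha\sqrt D/4$. So $\mathcal L(m_k)\ge\alpha^2D(D-1)/32$. As $\|\varepsilon\|^2=D$ and $\mu\ge1/2$,

$$\liminf\frac{\mu\,\mathcal L(m_k)}{\|\varepsilon\|^2}=\Omega(\alpha^2\rho).\qquad\square$$

### B.5 Proof of Theorem 3(a): many layers

We first describe an idealized procedure. The *move* $\mathcal M_{S,\sigma}$ minimizes $\mathcal L(x)-\langle\sigma\circ\varepsilon,x\rangle$ over the coordinates in $S$, keeping the others fixed. It is the $H$-orthogonal projection onto $\{x:[Hx-\sigma\circ\varepsilon]_S=0\}$. In particular, it is nonexpansive in $\|\cdot\|_H$.

Put $\chi=\alpha/(1+\alpha^2)$ and $R=\chi\sqrt D$.

**Lemma 3.** *Let $D\ge4$, $i\le\ell$ and $s\in\{\pm1\}^D$. There is a fixed sequence* LOAD$(i,s)$ *of at most $3D^{i-1}$ moves, using only layers $1,\dots,i$ of a chain, that produces $y_i=R^{i-1}s$ from every starting point.*

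*Proof.* For $i=1$, one move on the first layer with signs $s$ gives $y_1=s$.

LOAD$(i+1,s)$ begins with one move on layers $1,\dots,i+1$, with zero signs. This makes $y_1=\dots=y_{i+1}=0$. Then, for $j=1,\dots,D$, it does the following.

1. Run LOAD$(i,s_j\sqrt D\,U_j)$. This does not change $y_{i+1}$.
2. Make a move on coordinate $j$ of layer $i+1$ alone.

The increment $t$ in step 2 minimizes $t^2+(R^{i-1}s_j\sqrt D-\alpha t)^2$. Hence $t=R^is_j$. This step changes $y_{i+1}$ only in its entry $j$, which goes from $0$ to $t$. At the end, $y_{i+1}=R^is$.

The numbers of moves satisfy $T_1=1$ and $T_{i+1}=1+D(T_i+1)$. So $T_{i+1}+2\le D(T_i+2)$, which gives the bound. □

The instance consists of two disjoint chains. Let $\mathcal A$ be their set of $N=2\ell D$ coordinates. The other coordinates are decoupled from $\mathcal A$ in (4), so we restrict all vectors to $\mathcal A$.

To imitate a move $\mathcal M_{S,\sigma}$, the attack runs TRUNCATE$(\mathcal A\setminus S,\sigma)$ for one phase of length $G=2N\ln\rho$.

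**Lemma 4.** *Suppose that (6) holds throughout such a phase. Then*

$$\|m_{\rm end}-\mathcal M_{S,\sigma}(m_{\rm start})\|_H\le E:=5GW/\rho.$$

*A chain disjoint from $S$ stays within $H$-distance $E$ of its starting value during the phase.*

*Proof.* Write (4) as $m_{k+1}=F_k(m_k)+\theta_k\xi_k$, where

$$F_k(x)=x-\theta_kp\,[Hx-\sigma\circ\varepsilon]_S,\qquad\xi_k=\zeta_k-\rho^{-1}[Hm_k-\sigma\circ\varepsilon]_{\mathcal A\setminus S}.$$

Since $\mu\le1$, we have $\Lambda\|\varepsilon\|\le W/3$. Since $L\le2$, it follows that $\|Hm_k-\sigma\circ\varepsilon\|\le2W$ and $\|\xi_k\|_H\le4W/\rho$. The perturbations $\theta_k\xi_k$ thus have total $H$-norm at most $4(G+1)W/\rho\le E$. This proves the second claim, as $H$ does not couple the two chains.

Each $F_k$ is nonexpansive in $\|\cdot\|_H$. Indeed, if $\Pi_S$ is the coordinate projection, then $H^{1/2}\Pi_SH^{1/2}$ has its spectrum in $[0,L]$, and $\theta_kp\le1/L$.

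Moreover, $F_k$ preserves $\mathcal M_{S,\sigma}(x)$. It multiplies the vector $x-\mathcal M_{S,\sigma}(x)\in\mathbb R^S$ by $I-\theta_kpH_{SS}$, which multiplies its $H$-norm by at most $1-\theta_kp\mu$. At $x=m_{\rm start}$, this norm is at most $2W/\sqrt\mu\le3W$.

Proposition 1 gives $p\ge1/N$. The unperturbed iteration therefore ends within $3We^{-\mu G/N}\le3W/\rho$ of $\mathcal M_{S,\sigma}(m_{\rm start})$. Adding the perturbations gives a total of at most $(4G+7)W/\rho\le E$. □

The attack imitates LOAD$(\ell,\mathbf 1)$ on the first chain, then on the second, and alternates forever. Each load takes $T\le3D^{\ell-1}$ phases.

Consider a late load. Moves are nonexpansive, so Lemmas 3 and 4 show that the loaded chain ends with $H$-norm at least $R^{\ell-1}\sqrt D-TE$. It loses at most another $TE$ while the other chain is loaded. Consequently, at every late iteration,

$$\|m_k\|_H\ge R^{\ell-1}\sqrt D-2TE.\tag{8}$$

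Here $\|\varepsilon\|^2=2D$, so $W\le6\Lambda\sqrt{D\rho}$. With $G=4\ell D\ln\rho$, we get

$$2TE\le720\,\Lambda\,\ell\,D^\ell\,(\ln\rho)\sqrt{D/\rho}.\tag{9}$$

It remains to choose the parameters. Let $D$ be the power of two in $[e^{\sqrt{\ln\rho}},2e^{\sqrt{\ln\rho}})$, and put $Z=(1440\,\Lambda D\ln^2\rho)^2$. Let $\ell$ be the largest integer with

$$(D/\chi^2)^{\ell-1}\le\rho/Z.\tag{10}$$

For large $\rho$, we have $1\le\ell\le1+\sqrt{\ln\rho}\le\ln\rho$. Also $N\le\rho\le d$, so both chains fit.

Since $(D/R)^2=D/\chi^2$, inequalities (9) and (10) give $2TE\le\frac12R^{\ell-1}\sqrt D$. By (8), $\mathcal L(m_k)\ge R^{2(\ell-1)}D/8$ for all large $k$. Finally, the maximality of $\ell$ yields

$$\liminf\frac{\mu\,\mathcal L(m_k)}{\|\varepsilon\|^2}\ge\frac{R^{2(\ell-1)}}{32}=\frac{\chi^{4(\ell-1)}}{32}\Big(\frac D{\chi^2}\Big)^{\ell-1}\ge\frac{\chi^{4\ell}\rho}{32\,ZD}\ge\rho\,e^{-C\sqrt{\ln\rho}},$$

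where $C$ depends only on $\kappa$ and $\Lambda$. Together with the reduction in B.2, this completes the proofs of Theorems 2, 3 and 4. □
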